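# The Value of an Additional Center in Generalized Multi-Source Weber Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much one more center is guaranteed to save in the multi-source Weber problem with $m$ compact targets and a minimal time function with dynamics $F\subset\mathbb R^d$. We first show that the least relative saving in passing from $k$ to $k+1$ centers equals $\kappa(F)/\big(k(\ln(m/k)+O(1))\big)$, where $\kappa(F)$ is the value of a game on the boundary of $F$. Next, we compute this constant for the Euclidean ball, the cross-polytope and the cube. In the Euclidean plane it is $1-\ln2$. We then prove that $\kappa(F)\le(\ln 2)/d$ for symmetric dynamics, with equality only for cross-polytopes, and that the sharp bound without symmetry is $1/d$. Finally, we find the least saving exactly in Euclidean spaces of dimension at least $m-k$.

## 1 Introduction

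The Fermat–Torricelli problem asks for one center that serves given points at the least total distance. The multi-source Weber problem allows $k$ centers, and so raises a question that the classical problem does not: is another center worth opening?

The qualitative theory of this problem has recently been extended from norms to Minkowski gauges; see, for example, [4, 6]. Long, Nam, Tai and Tammer [7] went on to compact targets and minimal time functions. Write $v_k$ for the optimal value with $k$ centers. They proved that the solution set for $k+1$ centers is compact exactly when $v_{k+1}<v_k$, and that this inequality holds for disjoint targets [7, Theorems 4.5 and 4.9]. Their argument places the new center in one target. Choosing the worst-served target gives $v_k-v_{k+1}\ge v_k/m$.

The closest quantitative work concerns point targets and symmetric distances. Using exponential grids of the kind employed in [5], Bhattacharya, Freund and Jaiswal [1] showed that $O(k\ln m)$ centers reduce $v_k$ by a prescribed factor in fixed dimension. They also showed, with points spread over many scales, that the logarithm is needed. Since savings are subadditive, their result implies $v_k-v_{k+1}\ge c^dv_k/(k\ln m)$ for some $c\in(0,1)$. It does not identify the constant or its dependence on the distance.

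Motivated by these results, we ask for the least possible value of $(v_k-v_{k+1})/v_k$, and for the dynamics that make it largest. We introduce an invariant $\kappa(F)$ and prove, for symmetric $F$, that
$$
v_k-v_{k+1}\ge\frac{\kappa(F)}{k\ln(2em/k)}\,v_k .
$$
This bound is optimal up to the constant inside the logarithm, and only that constant changes when $F$ is not symmetric. For the Euclidean ball, $\kappa(F)$ exceeds $1/(2d)$, so the exponential loss disappears. For the cube the exponential loss is real. Among all norms, the $\ell_1$-norm has the largest constant, uniquely up to linear equivalence.

Our lower bound on the saving averages over the position of the new center, as in the micro-macro inequalities of quantization theory [3]. The matching examples refine the multiscale construction of [1]. The invariant $\kappa(F)$ is a weighted relative of the reciprocal of Naszódi's fractional illumination number [8], and we use a theorem of Gorodzha [2] on that subject to bound it from below.

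Section 2 formulates the question, and Section 3 contains auxiliary results. Section 4 proves the sharp estimate and applies it to approximate solutions. Section 5 computes $\kappa(F)$ and finds the dynamics that maximize it. Section 6 treats Euclidean spaces of high dimension, and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $|\cdot|$ for volume, and $t_+=\max\{t,0\}$.

## 2 Preliminaries

Let $F\subset\mathbb R^d$ be compact and convex with $0\in\operatorname{int}F$. Its *gauge* $\rho(x)=\inf\{t\ge0\mid x\in tF\}$ is sublinear and Lipschitz continuous. Set
$$
s=\max_{u\in\partial F}\rho(-u)\ge 1,\qquad b=1+s .
$$
Thus $\rho(-x)\le s\rho(x)$ for all $x$, and $b=2$ when $F=-F$. The *minimal time function* of a nonempty compact set $\Theta$ is
$$
T_F(x,\Theta)=\inf\{t\ge0\mid (x+tF)\cap\Theta\ne\emptyset\}=\min_{\omega\in\Theta}\rho(\omega-x).
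$$

Let $\mathcal K^m$ be the set of families $\Omega=(\Omega^1,\dots,\Omega^m)$ of nonempty compact subsets of $\mathbb R^d$. They need not be convex or disjoint. For $1\le k\le m$, put
$$
f_k(x,\Omega)=\sum_{i=1}^m\min_{1\le j\le k}T_F(x^j,\Omega^i),\qquad v_k(\Omega)=\min_{x\in\mathbb R^{dk}}f_k(x,\Omega).
$$
The minimum is attained, and $v_k$ is continuous in the Hausdorff metric [7, Theorems 4.1 and 5.5]. We omit $\Omega$ when it is clear. Note that $v_k>0$ if and only if no set of $k$ points meets all the targets.

**Definition 2.1.** For $1\le k<m$, let $\Gamma_F(m,k)$ be the least number $\Gamma$ such that
$$
v_k(\Omega)\le\Gamma\,\big(v_k(\Omega)-v_{k+1}(\Omega)\big)\quad\text{for all }\Omega\in\mathcal K^m .
$$
Put $\Gamma_F(m)=\Gamma_F(m,1)$ for $m\ge2$, and $\Gamma_F(1)=0$.

We have $1\le\Gamma_F(m,k)\le m$, and $1/\Gamma_F(m,k)$ is the infimum of the relative savings.

Suppose that a point $a$ is served from the origin. A new center at $y$ saves
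$$
h(a,y)=\big(\rho(a)-\rho(a-y)\big)_+ .
$$
For $y\neq0$, we add up these savings over all scales by setting
$$
G(a,y)=\int_0^\infty h(a,ty)\,\frac{dt}{t}.
$$

**Definition 2.2.** Let $\mathcal P$ be the set of Borel probability measures on $\partial F$. The *saving constant* of $F$ is
$$
\kappa(F)=\inf_{\sigma\in\mathcal P}\ \sup_{u\in\partial F}\int G(\theta,u)\,d\sigma(\theta).
$$

This number does not change under invertible linear maps. We often abbreviate it to $\kappa$.

## 3 Auxiliary results

We will repeatedly use the elementary formula
$$
\int_0^L\min\{pt,\,q(L-t)\}\,\frac{dt}{t}=qL\ln\Big(1+\frac pq\Big)\qquad(p,q>0,\ L\ge0).\tag{1}
$$

**Lemma 3.1.** *The following properties hold:*

(a) *$h(a,y)\le\rho(y)$, and $h(a,y)=0$ whenever $\rho(y)\ge b\rho(a)$.*

(b) *$G$ is finite and continuous on $\mathbb R^d\times\partial F$. For $\lambda>0$, one has $G(\lambda a,y)=\lambda G(a,y)$ and $G(a,\lambda y)=G(a,y)$.*

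(c) *$G(a,y)\ge h(a,y)$ for $y\ne0$.*

*Proof.* The first claim of (a) is subadditivity. If $h(a,y)>0$, then
$$
\rho(y)\le\rho(a)+s\rho(a-y)<b\rho(a),
$$
which gives the second. For $u\in\partial F$, the function $h(a,tu)/t$ is therefore at most $1$ and vanishes for $t\ge b\rho(a)$. Hence (b) follows from dominated convergence and a change of variable. Finally, $t\mapsto\rho(a)-\rho(a-ty)$ is concave and vanishes at $0$. Thus $h(a,ty)\ge t\,h(a,y)$ on $[0,1]$, which yields (c). ∎

**Lemma 3.2.** *One has*
$$
\kappa=\max_{\tau\in\mathcal P}\min_{\theta\in\partial F}\int G(\theta,u)\,d\tau(u)>0.\tag{2}
$$
*Moreover, there exist $\sigma,\tau\in\mathcal P$ such that*
$$
\int G(\theta,y)\,d\sigma(\theta)\le\kappa\quad\text{for all }y\ne0,\tag{3}
$$
$$
\int G(a,u)\,d\tau(u)\ge\kappa\rho(a)\quad\text{for all }a\in\mathbb R^d.\tag{4}
$$

*Proof.* The set $\mathcal P$ is convex and weak\* compact, and $(\sigma,\tau)\mapsto\iint G\,d\sigma\,d\tau$ is affine and continuous in each variable. By the minimax theorem [9], this function has a saddle point. Together with Lemma 3.1(b), this gives (3), (4) and the equality in (2). For $u$ in the support of $\sigma$, we have $G(u,u)\ge h(u,u)=1$. By continuity, $\kappa\ge\int G(\theta,u)\,d\sigma(\theta)>0$. ∎

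The last result of this section reduces our question to one center and point targets.

**Proposition 3.3.** *The number $\Gamma_F(m,k)$ is unchanged if the targets in Definition 2.1 are required to be distinct points. Moreover,*
$$
\Gamma_F(m,k)=\max\Big\{\sum_{j=1}^k\Gamma_F(m_j)\ \Big|\ m_j\ge1,\ \sum_{j=1}^k m_j=m\Big\}.\tag{5}
$$

*Proof.* Take an optimal system of $k$ centers for $\Omega$, and replace each target by a point of it at which its service time is attained. This preserves $v_k$ and does not decrease $v_{k+1}$. Hence point targets suffice, and by continuity so do distinct points.

To prove "$\le$" in (5), let $v_k>0$ and put $\Delta=v_k-v_{k+1}$. Take $k$ optimal centers and assign each target to a nearest one. This splits $\Omega$ into subfamilies $\Omega_1,\dots,\Omega_k$ of sizes $m_1,\dots,m_k$. None is empty, since an idle center could be moved into a target with positive service time. By optimality,
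$$
v_k(\Omega)=\sum_{j=1}^k v_1(\Omega_j).
$$
If $m_j\ge2$, serving $\Omega_j$ by two centers shows that $v_1(\Omega_j)-v_2(\Omega_j)\le\Delta$. Thus $v_1(\Omega_j)\le\Gamma_F(m_j)\Delta$, which also holds when $m_j=1$. Summing over $j$ gives the inequality.

Conversely, fix $m_1,\dots,m_k$ and $\varepsilon>0$. If $m_j\ge2$, choose $\Omega_j\in\mathcal K^{m_j}$, after scaling, with
$$
v_1(\Omega_j)-v_2(\Omega_j)=1,\qquad v_1(\Omega_j)\ge\Gamma_F(m_j)-\varepsilon .
$$
If $m_j=1$, take a single point. Put $V=\sum_jv_1(\Omega_j)$. Translate the families so far apart that no point reaches targets of two different families within time $V$, and let $\Omega$ be their union. Any system of cost at most $V$ uses different centers for different families. With $k+1$ centers, at most one family uses two. Hence $v_k(\Omega)=V$ and $v_{k+1}(\Omega)\ge V-1$, so $\Gamma_F(m,k)\ge V$. It remains to let $\varepsilon\to0$. ∎

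## 4 The saving from an additional center

### 4.1 The sharp estimate

**Theorem 4.1.** *There is a constant $C_F$, depending only on $F$, such that for all $1\le k<m$,*
$$
k\Big(\ln\frac mk-C_F\Big)\le\kappa(F)\,\Gamma_F(m,k)\le k\ln\frac{ebm}{k}.\tag{6}
$$
*In particular, every $\Omega\in\mathcal K^m$ satisfies*
$$
v_k-v_{k+1}\ge\frac{\kappa(F)}{k\ln(ebm/k)}\,v_k ,
$$
*and for no $F$ and $k$ can $\kappa(F)$ be replaced by a larger constant independent of $m$.*

The left inequality in (6) rests on the following construction.

**Lemma 4.2.** *There is a constant $C$, depending only on $F$, with the following property. For every real $N\ge1$, there is a list $a_1,\dots,a_n\in\mathbb R^d$, with $0\le n\le N$ and repetitions allowed, such that*
$$
\sum_{i=1}^n\rho(a_i)\ge\ln N-C\qquad\text{and}\qquad\sum_{i=1}^n h(a_i,y)\le\kappa\quad\text{for all }y\in\mathbb R^d .
$$

*Proof.* Put $\beta=1/(4d)$, and let $A\ge1$ be a constant to be chosen. The constants $C_1,C_2,C_3$ below depend on $F$, but not on $A$ or $N$. Set $\psi(r)=(1-Ar^\beta)_+$. With $\sigma$ as in (3), define a measure $\mu$ on $\mathbb R^d$ by
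$$
\int\phi\,d\mu=\int_{1/N}^1\int\phi(r\theta)\,d\sigma(\theta)\,\psi(r)\,\frac{dr}{r^2}.
$$
Its mass is at most $N$, and it is concentrated on $E=\{0<\rho\le A^{-1/\beta}\}$. Moreover,
$$
\int\rho\,d\mu\ge\int_{1/N}^1(1-Ar^\beta)\,\frac{dr}r\ge\ln N-\frac A\beta .\tag{7}
$$
Let $y\ne0$ and $\eta=\rho(y)/b$. By Lemma 3.1(a), $h(r\theta,y)=r\,h(\theta,y/r)$ vanishes for $r\le\eta$. Since $\psi$ is nonincreasing, (3) gives
$$
\int h(a,y)\,d\mu(a)\le\psi(\eta)\int G(\theta,y)\,d\sigma(\theta)\le\kappa\,\psi(\eta).\tag{8}
$$

We now replace $\mu$ by points. The factor $\psi(\eta)$ will absorb the resulting error. For $l=0,1,\dots$, let
$$
E_l=\{a\in E\mid 2^{-l-1}<\rho(a)\le2^{-l}\},
$$
so that $\mu(E_l)\le2^l$. Since $2\beta d=1/2$, a cubical grid divides $E_l$ into at most $C_12^{l/2}$ nonempty Borel cells of diameter at most $2^{-l(1+2\beta)}$. For each cell $Q$, choose a point $a_Q$ maximizing $\rho$ on the closure of $Q$, and list it $\lfloor\mu(Q)\rfloor$ times. The list has at most $N$ entries, and
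$$
\sum_i\rho(a_i)\ge\sum_Q(\mu(Q)-1)\rho(a_Q)\ge\int\rho\,d\mu-C_1\sum_{l\ge0}2^{-l/2}.\tag{9}
$$

If $y=0$ or $\eta\ge A^{-1/\beta}$, then every $h(a_i,y)$ vanishes. Suppose that $0<\eta<A^{-1/\beta}$, and let $a\in Q\subset E_l$. The number $|h(a_Q,y)-h(a,y)|$ is at most $b\eta$. It is also at most a constant times $2^{-l(1+2\beta)}$, because $\rho$ is Lipschitz. The geometric mean of these bounds gives
$$
|h(a_Q,y)-h(a,y)|\le C_2\,\eta^{1/2}\,2^{-l(1/2+\beta)} .
$$
Both values of $h$ vanish when $2^{-l}\le\eta$. Therefore,
$$
\begin{aligned}
\sum_ih(a_i,y)&\le\int h(a,y)\,d\mu(a)+C_2\,\eta^{1/2}\sum_{2^l<1/\eta}2^{l(1/2-\beta)}\\
&\le\kappa(1-A\eta^\beta)+C_3\,\eta^\beta\qquad(\text{by (8)}).
\end{aligned}
$$
Choose $A=\max\{1,C_3/\kappa\}$. Then the last expression is at most $\kappa$, and (7) and (9) give the other assertion. ∎

*Proof of Theorem 4.1.* We first show that, for some $C'$ depending only on $F$,
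$$
\ln m-C'\le\kappa\,\Gamma_F(m)\le\ln(ebm)\quad\text{for all }m\ge1.\tag{10}
$$

For the upper bound, let $m\geq2$. By Proposition 3.3, it suffices to consider points $a_1,\dots,a_m$ with $\Delta=v_1-v_2>0$. We may assume that the origin is an optimal single center. For every $y$,
$$
\sum_ih(a_i,y)=f_1(0)-f_2(0,y)\le\Delta .
$$
Taking $y=a_i$ shows that $\rho(a_i)\le\Delta$ for every $i$. By Lemma 3.1(a), for $u\in\partial F$ the sum $\sum_ih(a_i,tu)$ is at most $\min\{mt,\Delta\}$ and vanishes for $t\ge b\Delta$. Hence
$$
\begin{aligned}
\kappa v_1&\le\int\sum_iG(a_i,u)\,d\tau(u)\qquad(\text{by (4)})\\
&\le\int_0^{b\Delta}\min\{mt,\Delta\}\,\frac{dt}t=\Delta\ln(ebm).
\end{aligned}
$$

For the lower bound, we may assume that $m\ge b$, by taking $C'\ge\ln b$. Apply Lemma 4.2 with $N=m/b$, and add $m-n$ copies of the origin to the list. Note that $m-n\ge sn$.

Consider two centers $x,y$, labeled so that $\rho(-x)\le\rho(-y)$. Moving $x$ to the origin saves $(m-n)\rho(-x)\ge n\rho(x)$ on the added points. It increases the service time of each of the other $n$ points by at most $\rho(x)$. Thus $f_2(0,y)\le f_2(x,y)$, and in the same way $f_1(0)\le f_1(x)$ for every $x$. Consequently,
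$$
v_1=\sum_i\rho(a_i)\ge\ln\frac mb-C,\qquad v_1-v_2=\max_y\sum_ih(a_i,y)\le\kappa .
$$
This proves (10).

The right inequality in (6) now follows from (5), (10) and the concavity of the logarithm. For the left one, choose a partition in (5) with $m_j\ge\lfloor m/k\rfloor\ge m/(2k)$ for all $j$. ∎

### 4.2 Approximate solutions

Compactness of approximate solution sets is studied in [6] under the assumption that all centers are attractive. Theorem 4.1 identifies the relative accuracy at which compactness becomes automatic. For $\varepsilon\ge0$, put
$$
S_{k+1}^\varepsilon(\Omega)=\{x\in\mathbb R^{d(k+1)}\mid f_{k+1}(x,\Omega)\le(1+\varepsilon)v_{k+1}(\Omega)\}.
$$

**Proposition 4.3.** *Let $\Gamma=\Gamma_F(m,k)$.*

(a) *If $\varepsilon\le1/\Gamma$, then $S_{k+1}^\varepsilon(\Omega)$ is compact whenever no $k$ points meet all the targets.*

(b) *If $\varepsilon(\Gamma-1)>1$, then $S_{k+1}^\varepsilon(\Omega)$ is unbounded for some family of $m$ distinct points.*

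*Thus the critical accuracy is asymptotic to $\kappa(F)/(k\ln(m/k))$ as $m/k\to\infty$.*

*Proof.* (a) We have $(1+\varepsilon)v_{k+1}\le(1-\Gamma^{-2})v_k<v_k$. If $f_{k+1}(x)<v_k$, then every center of $x$ is a nearest center for some target, and so lies in $\bigcup_i(\Omega^i-v_kF)$. Hence the closed set $S^\varepsilon_{k+1}(\Omega)$ is bounded.

(b) By Proposition 3.3, there are distinct points with $v_k>(1+1/\varepsilon)(v_k-v_{k+1})$, that is, $v_k<(1+\varepsilon)v_{k+1}$. Any $k$ optimal centers, together with an arbitrary further center, then belong to $S_{k+1}^\varepsilon(\Omega)$. ∎

## 5 Properties of the saving constant

### 5.1 Exact values

**Theorem 5.1.** *For the Euclidean ball in $\mathbb R^d$,*
$$
\kappa(\mathbb B)=\int_0^1\frac{r^{d-1}}{1+r}\,dr .
$$
*For $d=1,2,3$, this equals $\ln2$, $1-\ln2$ and $\ln2-\frac12$, respectively. It exceeds $1/(2d)$ and is asymptotic to $1/(2d)$ as $d\to\infty$.*

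*Proof.* Let $\sigma_0$ be the uniform probability measure on the sphere, and let $c_d$ be the area of the sphere. Since $G(\theta,u)$ depends only on $\langle\theta,u\rangle$, integrating it against $\sigma_0$ in either variable gives the same constant. By Definition 2.2 and (2), this constant is $\kappa(\mathbb B)$. Using polar coordinates first about $0$ and then about $\theta$, we obtain
$$
\kappa(\mathbb B)=\frac1{c_d}\int_{\mathbb R^d}\frac{(1-\|\theta-y\|)_+}{\|y\|^d}\,dy=\int_0^1(1-r)r^{d-1}\int\frac{d\sigma_0(u)}{\|\theta-ru\|^d}\,dr .
$$
Now $\|\theta-ru\|=\|u-r\theta\|$, and the Poisson kernel $(1-r^2)\|u-r\theta\|^{-d}$ has $\sigma_0$-integral $1$. The inner integral is therefore $1/(1-r^2)$. This proves the formula, and the remaining assertions follow from it. ∎

**Example 5.2.** For any $10^4$ compact targets in the Euclidean plane, a second center saves at least $2.8\%$ of the optimal cost. The bound $v_1/m$ guarantees $0.01\%$.

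**Proposition 5.3.** *Let $F=-F$ be a polytope with $n$ vertices. Then $\kappa(F)\ge(2\ln2)/n$, with equality if $\rho(w-w')=2$ for all distinct vertices $w,w'$. In particular, the unit balls of the $\ell_1$-norm and the $\ell_\infty$-norm have saving constants*
$$
\frac{\ln2}{d}\qquad\text{and}\qquad\frac{\ln 2}{2^{d-1}},
$$
*respectively.*

*Proof.* Write $\theta\in\partial F$ as a convex combination $\sum_w\lambda_ww$ of the vertices. Then $\rho(\theta-tw)\le1-\lambda_w+|\lambda_w-t|$, so
$$
h(\theta,tw)\ge\min\{t,\,2\lambda_w-t\}.
$$
By (1), $G(\theta,w)\ge2\lambda_w\ln2$. Taking $\tau$ uniform on the vertices in (2) gives the lower bound.

Suppose that the vertices are at mutual distance $2$, and let $u\in\partial F$. If $G(w,u)>0$, then convexity gives $\rho(w-tu)<1$ for all small $t>0$. By the triangle inequality, this can hold for at most one vertex. For that vertex, $h(w,tu)\le(\min\{t,2-t\})_+$, so $G(w,u)\le2\ln2$. Taking $\sigma$ uniform on the vertices gives the upper bound. ∎

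### 5.2 Extremal dynamics

**Theorem 5.4.** *The following assertions hold.*

(a) *Every dynamics set $F\subset\mathbb R^d$ satisfies*
$$
\frac{2^{1-d}}{e(d+2)}\le\kappa(F)<\frac1d ,
$$
*and $\sup_F\kappa(F)=1/d$.*

(b) *If $F=-F$, then $\kappa(F)\le(\ln2)/d$. Equality holds if and only if $F$ is an invertible linear image of the $\ell_1$ unit ball.*

The upper bounds come from an inequality for convex functions of one variable.

**Lemma 5.5.** *Let $g:\mathbb R\to\mathbb R$ be convex with $g(x)\to\infty$ as $|x|\to\infty$. Put*
$$
D_\pm(x)=\int_0^\infty\big(g(x)-g(x\mp t)\big)_+\,\frac{dt}t .
$$
*Then*
$$
\int D_+e^{-g}\,dx<\int e^{-g}\,dx,\qquad\int(D_++D_-)e^{-g}\,dx\le2\ln2\int e^{-g}\,dx .
$$
*Equality in the second inequality forces $g(x)=c+p|x-x_0|$ for some constants $c,p,x_0$.*

*Proof.* For $\ell>\ell_0=\min g$, write $\{g\le\ell\}=[x_-(\ell),x_+(\ell)]$, and let $L(\ell)$ be the length of this interval. By Fubini's theorem,
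$$
\int e^{-g}\,dx=\int_{\ell_0}^\infty Le^{-\ell}\,d\ell .\tag{11}
$$
For all but countably many $\ell$, the numbers $p=g'(x_+)$ and $q=-g'(x_-)$ exist and are positive. The tangent lines at $x_+$ and $x_-$ give
$$
\ell-g(x_+-t)\le\min\{pt,\,q(L-t)\}\quad\text{for }0\le t\le L.\tag{12}
$$
Put $\varphi(r)=r^{-1}\ln(1+r)$. By (1) and (12),
$$
D_+(x_+)\le pL\,\varphi(p/q),\qquad D_-(x_-)\le qL\,\varphi(q/p).
$$
The function $D_+$ vanishes outside the range of $x_+$, and $D_-$ vanishes outside the range of $x_-$. The maps $x_+$ and $-x_-$ are concave, hence locally Lipschitz, with derivatives $1/p$ and $1/q$. Changing variables, we get
$$
\int D_+e^{-g}\,dx\le\int_{\ell_0}^\infty\varphi(p/q)Le^{-\ell}\,d\ell,\qquad\int D_-e^{-g}\,dx\le\int_{\ell_0}^\infty\varphi(q/p)Le^{-\ell}\,d\ell .
$$
Since $\varphi<1$, the first assertion follows from (11). Next, $\varphi(r)=\int_0^1(1+rz)^{-1}dz$, and therefore
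$$
\varphi(r)+\varphi(1/r)=\int_0^1\Big(1+\frac{1-z^2}{1+(r+1/r)z+z^2}\Big)dz .
$$
This expression attains its maximum $2\ln2$ only at $r=1$, which proves the second assertion.

If equality holds, then for almost every $\ell$ we have $p=q$ and equality throughout (12). Thus $g$ has the stated form on an increasing family of intervals that exhausts $\mathbb R$, and hence on $\mathbb R$. ∎

*Proof of Theorem 5.4.* We first prove the upper bounds. Let $Z=\int e^{-\rho(a)}da$. Differentiating $\int e^{-\lambda\rho}=\lambda^{-d}Z$ at $\lambda=1$ gives $\int\rho\,e^{-\rho}=dZ$. For $u\in\partial F$, put
$$
J(u)=\frac1Z\int_{\mathbb R^d}G(a,u)\,e^{-\rho(a)}\,da .
$$
Integrating (4) against $e^{-\rho}/Z$ yields
$$
d\,\kappa\le\int J(u)\,d\tau(u).\tag{13}
$$
Fix $u$, and for $z\in u^\perp$ apply Lemma 5.5 to $g(x)=\rho(z+xu)$. Here $D_\pm(x)=G(z+xu,\pm u)$. Integration over $z$ gives $J(u)<1$, so $\kappa<1/d$. If $F=-F$, then $J(u)=J(-u)$, and the second inequality of the lemma gives $J(u)\le\ln2$. Hence $\kappa\le(\ln2)/d$.

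Next, we treat equality in (b). It holds for linear images of the $\ell_1$ ball by Proposition 5.3. Conversely, suppose that $F=-F$ and $\kappa=(\ln2)/d$. Let $U$ be the set of $u\in\partial F$ with the following property: for every $a\in\mathbb R^d$, there are $c\ge0$ and $x_0\in\mathbb R$ such that
$$
\rho(a-xu)=c+|x-x_0|\quad\text{for all }x\in\mathbb R.\tag{14}
$$
In (14), we have $c+|x_0|=\rho(a)$, and $G(a,u)>0$ if and only if $x_0>0$.

By (13), $J(u)=\ln2$ for $\tau$-almost every $u$. For such $u$, Lemma 5.5 gives (14) for almost every $a$, the slope being $\rho(u)=1$. Since $c$ and $x_0$ stay bounded when $a$ does, a limit argument gives (14) for every $a$. Thus $\tau$ is concentrated on $U$.

We claim that $G(w,u)=0$ for distinct $u,w\in U$. Otherwise, (14) holds for $a=w$ with $x_0>0$ and $c+x_0=1$. Also $c>0$, since $w\ne u$. For small $x>0$, symmetry then gives
$$
\rho(u-xw)=x\,\rho(w-u/x)=1+(c-x_0)x .
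$$
The slope $c-x_0$ lies strictly between $-1$ and $1$, which contradicts $w\in U$. This proves the claim. For each $w\in U$, it now follows from (4) that
$$
\frac{\ln2}d\le\int G(w,u)\,d\tau(u)=G(w,w)\,\tau(\{w\})=2\ln2\cdot\tau(\{w\}).
$$
Hence $U$ has at most $2d$ elements.

Let $\theta$ be an extreme point of $F$. By (4), $G(\theta,u)>0$ for some $u\in U$. Then (14) gives $\theta\in x_0u+(1-x_0)F$ with $0<x_0\le1$, and extremality forces $\theta=u$. So the symmetric body $F$ has at most $2d$ extreme points. Since it has nonempty interior, it equals $\operatorname{conv}\{\pm u_1,\dots,\pm u_d\}$ for some basis $u_1,\dots,u_d$. This proves (b).

To see that $1/d$ is the supremum in (a), let $e_1,\dots,e_d$ be the standard basis and take $F=\operatorname{conv}\{e_i,-\varepsilon e_i\mid 1\le i\le d\}$ with $\varepsilon>0$. Its gauge is
$$
\rho(a)=\sum_{i=1}^d\Big((a_i)_++\frac{(-a_i)_+}{\varepsilon}\Big).
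$$
Put $M=\ln(1+1/\varepsilon)$. Formula (1) gives
$$
G(a,e_i)=\Big(1+\frac1\varepsilon\Big)\ln(1+\varepsilon)\,(a_i)_+\ge(a_i)_+,\qquad G(a,-\varepsilon e_i)=(1+\varepsilon)M\,\frac{(-a_i)_+}{\varepsilon}.
$$
In (2), give mass $M/(d(1+M))$ to each $e_i$ and mass $1/(d(1+M))$ to each $-\varepsilon e_i$. This shows that $\kappa(F)\ge M/(d(1+M))$, which tends to $1/d$ as $\varepsilon\to0$.

For the lower bound in (a), we use the following result of Gorodzha [2, Proposition 1]. If $X,Y\subset\mathbb R^d$ are nonempty compact sets and $|Y|>0$, then there is a nonnegative Borel measure $\nu$ of mass at most $|X+Y|/|Y|$ such that $\nu(a-Y)\ge1$ for every $a\in X$.

Take $X=F$ and $Y=\lambda F$ with $0<\lambda<1$. For $\theta\in\partial F$ and $y\in\theta-\lambda F$, we have $h(\theta,y)\ge1-\lambda$. By Lemma 3.1(c) and (3),
$$
1-\lambda\le\iint h(\theta,y)\,d\sigma(\theta)\,d\nu(y)\le\kappa\Big(1+\frac1\lambda\Big)^d .
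$$
For $\lambda=d/(d+2)$, the right side equals $2^d(1+1/d)^d\kappa\le e\,2^d\kappa$, and the bound follows. ∎

**Remark 5.6.** By Proposition 5.3, the cube minimizes $\kappa$ up to a factor $O(d)$. It is not an exact minimizer when $d=2$, since $1-\ln2<\frac12\ln2$.

## 6 Euclidean dynamics in high dimension

Theorem 4.1 is sharp when $F$ is fixed and $m/k$ is large. In the opposite regime, the Euclidean question has an exact answer. Put
$$
\gamma(1)=0,\qquad\gamma(n)=\frac{n+\sqrt{n(n-2)}}2\quad\text{for }n\ge2 .
$$

**Theorem 6.1.** *Let $F=\mathbb B$ and $m\ge2$. In every dimension,*
$$
v_2(\Omega)\le\sqrt{1-\frac2m}\;v_1(\Omega)\quad\text{for all }\Omega\in\mathcal K^m,\tag{15}
$$
*with equality for the vertices of a regular simplex. Consequently,*
$$
\Gamma_{\mathbb B}(m,k)\le\max\Big\{\sum_{j=1}^k\gamma(m_j)\ \Big|\ m_j\ge1,\ \sum_{j=1}^km_j=m\Big\},
$$
*with equality whenever $d\ge m-k$.*

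*Proof.* The case $m=2$ is immediate, so let $q=m-2\ge1$. By Proposition 3.3, it suffices to prove (15) for points $a_1,\dots,a_m$ with $v_1>0$. Assume that the origin is an optimal single center, and put $r_i=\|a_i\|$. After scaling and relabeling, $r_m=\max_ir_i=1$. Let $R=\sum_{i<m}r_i$, so that $v_1=R+1$.

If $R\le q$, the centers $0$ and $a_m$ give
$$
\frac{v_2}{v_1}\le\frac R{R+1}\le\frac q{q+1}\le\sqrt{\frac q{q+2}} .
$$

Otherwise, $R=q+t$ with $0<t\le1$, and every $r_i$ lies in $[t,1]$. The optimality of the origin then gives $\sum_{i<m}a_i/r_i=-a_m$. Since $1/r\le(1+t-r)/t$ on $[t,1]$, we have
$$
W:=\sum_{i<m}\frac1{r_i}\le\frac{1+qt}{t}.\tag{16}
$$
Use the centers $a_m$ and $z=-a_m/W$. The point $z$ is one step of Weiszfeld's iteration [10] for the first $m-1$ points. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
v_2^2&\le R\sum_{i<m}\frac{\|a_i-z\|^2}{r_i}=R\Big(R-\frac1W\Big)\\
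&\le\frac{q(q+t)(1+qt+t^2)}{1+qt}\qquad(\text{by (16)}).
\end{aligned}
$$
The last expression is at most $\frac q{q+2}(q+1+t)^2=\frac{q}{q+2}v_1^2$, because
$$
(q+1+t)^2(1+qt)-(q+2)(q+t)(1+qt+t^2)=(1-t)(1+t+2t^2+2qt)\ge0 .
$$
This proves (15).

Now consider a regular simplex with $m$ vertices and unit edges. By convexity and symmetry, any $n$ of its vertices are best served from their centroid, at cost $c(n)=\sqrt{n(n-1)/2}$. Since $c$ is concave on $[1,\infty)$ and $c(1)=0$,
$$
v_2=\min_{1\le n<m}\big(c(n)+c(m-n)\big)=c(m-1)=\sqrt{1-\frac2m}\;v_1 .
$$
Finally, $\gamma(m)=\big(1-\sqrt{1-2/m}\big)^{-1}$. Thus $\Gamma_{\mathbb B}(m)\le\gamma(m)$, with equality for $d\ge m-1$. The last assertion follows from (5), where every $m_j$ is at most $m-k+1$. ∎

## 7 Conclusion

The gap $v_k-v_{k+1}$, whose positivity decides the compactness of the solution set, has a sharp lower bound governed by one linear invariant $\kappa(F)$ of the dynamics. We computed this invariant for the three standard norms and found its supremum, both with and without symmetry. Two questions remain open. We have located the minimum of $\kappa$ only within a factor $O(d)$, and we do not know its minimizers even in the plane. We also have not determined the bounded second-order term in (6).
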